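# Multi-layer model selection in a dynamic stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communities the multi-layer Krichevsky–Trofimov (KT) estimator reports when the networks come from a dynamic stochastic block model, in which nodes change community. The estimator behaves as a quantizer of the membership trajectories. For a fixed number $T$ of networks on $n$ nodes, it converges to the number of possible trajectories. For $T$ proportional to $\log n$, it grows as a power of $n$ determined by the Rényi entropy rates of the membership chain. For $T$ polynomial in $n$, we obtain the full phase diagram: as switching becomes more frequent, the exponent rises through infinitely many linear phases, peaks, and then falls. On very long series of density $\rho$, the estimator returns a single community if all communities have the same expected degree, and of the order of $\sqrt{n\rho/\log n}$ communities otherwise. We also obtain the exponents of the unpenalized estimator.

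## I. Introduction

Relational data often come as several networks on the same individuals. A common first step in their analysis is to cluster the individuals, and the number of clusters is then read as a property of the population.

For one network drawn from a stochastic block model (SBM) [1], this number can be estimated by penalized likelihood [2]. Cerqueira and Leonardi [3] used the Krichevsky–Trofimov (KT) mixture [4] to dispense with an upper bound on it. Arts [5] extended their estimator to two models for a fixed number $T$ of networks. In the multi-layer SBM [1], [6], each node keeps its community. In the dynamic SBM [7], its community follows a Markov chain. Cerqueira, Leonardi and Matias [8] recently treated maximum likelihood with a penalty of order $k^3\log n$. They also repaired a convexity argument used in [2], [3], [5], which we do not use.

These results assume that the model is correct. Arts also runs the multi-layer estimator on dynamic data, observes some robustness in one experiment, and leaves misspecification for future work. This suggests a quantitative question: *if the nodes move, what does the multi-layer estimator count?*

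One might guess that it counts communities when the nodes move slowly, and that it overestimates more and more as they move faster. Both guesses are wrong. On a growing series, the estimator diverges as soon as an unbounded number of nodes move, even if they form a vanishing fraction. Its exponent is largest when a typical node moves about once, and it then reports $(n^2\rho)^{1/3+o(1)}$ communities, where $\rho$ is the edge density. Faster motion brings it down again, in some cases to one. We compute its growth in all these regimes.

Divergence under misspecification is known for the posterior number of components of a finite mixture [9], and divergence rates are known for Markov order estimators [10]. For block models, [11] and [12] compute how many planted communities the Bayesian evidence can resolve. We know of no earlier result on the order that a static criterion selects on a dynamic network.

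Our main tool compares the KT code length with the quantization error of the trajectories. A union bound over labelings would cost $n\log k$, which can far exceed the terms that decide the estimator. We reduce this cost to $k\log n$ by using the fact that two nodes of the same class are exchangeable. The resulting trade-off is an index of resolvability in the sense of Barron and Cover [13]. To evaluate it we borrow the tilting argument of Markov source coding [14] and the scaling laws of quantization [15], [16].

Section II defines the models. Section III defines the estimator and states the theorems. Section IV presents the key results and derives the theorems from them. Section V gives an example, and the Appendices contain the remaining proofs.

## II. Definition of the models

We observe $T$ undirected graphs without loops on $[n]=\{1,\dots,n\}$, with adjacency array $\mathbf A=(A^t_{ij})$. We speak of *classes* for the fitted multi-layer model and of *states* for the true dynamic model.

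*a) Multi-layer stochastic block model.* The labels $z_1,\dots,z_n\in[k]$ are independent with law $\pi$. Given the labels, the $A^t_{ij}$, $i<j$, are independent Bernoulli variables with parameters $P^t_{z_iz_j}$. A *block* is the set of node pairs of one layer that carry a given unordered pair of labels.

Let $\ell^t(z)$ be the log-likelihood of layer $t$ given $z$, maximized over $P^t$. Put $\ell^I=\sum_{t\in I}\ell^t$ and $\ell=\ell^{[T]}$. If the classes of $z$ have sizes $n_a$, put $H(z)=\sum_a n_a\log(n/n_a)$.

*b) Dynamic stochastic block model.* Fix an irreducible aperiodic transition matrix $\Pi$ on $k_0\ge2$ states, with stationary law $\alpha$. The *trajectories* $Y_i=(Y_i^1,\dots,Y_i^T)$ are independent stationary Markov chains with transition matrix
$$\Pi_\varepsilon=(1-\varepsilon)\,\mathrm{Id}+\varepsilon\Pi,\qquad 0<\varepsilon\le1 .$$
Given $Y=(Y_i)$, the $A^t_{ij}$ are independent Bernoulli variables with parameters $p^t_{ij}=\rho\,S^t_{Y_i^tY_j^t}$, where $0<\rho\le1$. The parameters $T,\varepsilon,\rho$ may depend on $n$. The model of [5] has $\varepsilon=1$. We write
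$$L=\log n,\qquad D=n\rho,\qquad \mu=\varepsilon T .$$
Thus $D$ is the order of the degrees, and $\mu$ is the order of the expected number of switches per node. The data always follow this model, under two standing assumptions.

**Assumption 1.** There is a fixed $\sigma>0$ such that every $S^t$ is symmetric with entries in $[\sigma,1-\sigma]$, and any two of its rows differ by at least $\sigma$ in some coordinate.

**Assumption 2.** We have $D/L\to\infty$ and $2\le T\le n^{O(1)}$.

The model is *degree-balanced* if, for every $t$, the entries of $S^t\alpha$ are equal. It is *degree-unbalanced* if, for every $t$, two of these entries differ by at least $\sigma$. When $S^t$ is one fixed matrix, one of the two cases holds for $\sigma$ small enough. We set $\theta=0$ for a degree-balanced model and $\theta=1$ otherwise.

*c) Quantization error.* Let $d$ be the Hamming distance on $[k_0]^T$. A *codebook* is a subset $\mathcal C$ of $[k_0]^T$. Let $W_t(z)$ be the number of nodes whose state at time $t$ is not the most frequent one in their class, ties being broken arbitrarily. Put $W_I=\sum_{t\in I}W_t$ and
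$$W(k)=\min_{z\in[k]^n}W_{[T]}(z)=\min_{|\mathcal C|\le k}\sum_{i=1}^n d(Y_i,\mathcal C).\tag{1}$$
We write $W^{T_0}(k)$ for the same quantity computed from the first $T_0$ times.

Throughout, "w.h.p." means with probability tending to one, and $n$ is large. The positive constants $c,C$ may change from line to line and depend only on quantities held fixed.

## III. The penalized Krichevsky–Trofimov estimator

### A. Definition of the estimator

Give $\pi$ the Dirichlet$(1/2,\dots,1/2)$ prior, and give the $P^t_{ab}$, $a\le b$, independent Beta$(1/2,1/2)$ priors. Let $\mathbf{KT}_k(z)$ and $\mathbf{KT}(\mathbf A|z)$ be the resulting mixture laws. The multi-layer estimator is any
$$\hat k\in\arg\max_{1\le k\le n}\{\log\mathbf{KT}_k(\mathbf A)-\operatorname{pen}(k)\},\qquad \mathbf{KT}_k(\mathbf A)=\sum_{z\in[k]^n}\mathbf{KT}_k(z)\,\mathbf{KT}(\mathbf A|z).\tag{2}$$
The penalty of [5] is, for some $\epsilon_0>0$,
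$$\operatorname{pen}_{\rm ML}(k)=\sum_{i=1}^{k-1}\Big[\frac{Ti(i+1)+i-1}{2}+1+\epsilon_0\Big]L .\tag{3}$$

**Definition 1.** Let $\operatorname{pen}(1)=0$. The penalty has *degree* $q>2$ if $cTk^qL\le\operatorname{pen}(k)\le CTk^qL$ for all $k\ge2$. It is *light* if it is nondecreasing and $\operatorname{pen}(k)\le CTk^2L$. Whenever the penalty is light, we set $q=2$ and assume $\rho\to0$.

The penalty (3) has degree $3$. The zero penalty is light.

### B. The divergence theorems

We begin with short series. Let $N_T$ be the number of trajectories of positive probability. Let $\Lambda(s)$ be the logarithm of the spectral radius of the matrix $(\Pi_{ab}^s)$, in which zero entries remain zero. Then $\Lambda(s)/(1-s)$ is the Rényi entropy rate of order $s$.

**Theorem 1 (Short series).** Let $\varepsilon=1$.

(a) If $T$ is fixed and the penalty is (3), then $\hat k=N_T$ w.h.p.

(b) Let $T/L\to\tau\in(0,\infty)$ and $D=n^{\beta+o(1)}$. If the penalty has degree $q>2$ or is light, then $\log\hat k/\log n$ converges in probability to
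$$\kappa=\min_{0\le s\le1}\ \min\Big\{s+\tau\Lambda(s),\ \frac{s(1+\beta)+\tau\Lambda(s)}{1+(q-1)s}\Big\}.\tag{4}$$

**Remark 1.** Since $\Pi$ is not a permutation matrix, $N_T>k_0$. The robustness suggested in [5] therefore cannot persist as $n$ grows. The data form a multi-layer SBM whose classes are the trajectories, and each of its connectivity matrices has repeated rows. These are the configurations that [5, Assumption 1] sets aside as non-generic.

For rare switches we find $\hat k$ up to a constant factor. For integers $\nu\ge1$, put
$$K_\nu=\min\Big\{\Big(\frac{Dn\mu^\nu}{L}\Big)^{\nu/(q\nu+1)},\ T^\nu,\ n\mu^\nu\Big\},\qquad k_*=\max\Big\{1,\ \max_{\nu\ge1}K_\nu\Big\}.\tag{5}$$

**Theorem 2 (Rare switching).** Let $\mu\le n^{-\delta}$ for some $\delta>0$, and let the penalty have degree $q>2$. Then $\hat k/k_*$ and $k_*/\hat k$ are bounded in probability.

The quantity $K_\nu$ is the order of the number of classes spent on nodes that switch $\nu$ times. It is limited by the penalty, by the number of such trajectories, and by the number of such nodes.

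**Theorem 3 (Frequent switching).** Let $\mu/L\to\infty$, let the penalty have degree $q>2$, and let the model be degree-balanced or degree-unbalanced. Then w.h.p.
$$c\Big(\frac{Dn}{\mu L}\Big)^{1/q}+c\,\theta\Big(\frac DL\Big)^{\frac1{q-1}}\le\hat k\le\max\Big\{1,\ C\Big(\frac{DnL}{\mu}\Big)^{1/q}+C\theta\Big(\frac DL\Big)^{\frac1{q-1}}\Big\}.\tag{6}$$

In particular, take the penalty (3) and $\mu/(DnL)\to\infty$. Then w.h.p. $\hat k=1$ in the balanced case, and $\hat k$ is of order $\sqrt{n\rho/\log n}$ in the unbalanced case.

The last theorem gathers the exponents and adds the critical regime and the light penalties.

**Theorem 4 (Phase diagram).** Let $D=n^{\beta+o(1)}$, $\mu=n^{\xi+o(1)}$ and $T=n^{\gamma+o(1)}$ with $\gamma>0$. Let the penalty have degree $q>2$ or be light. If $\xi>0$, let the model be degree-balanced or degree-unbalanced. Then, in probability,
$$\frac{\log\hat k}{\log n}\to\begin{cases}\displaystyle\max_{\nu\ge1}\Big(\min\Big\{\frac{\nu(1+\beta+\nu\xi)}{q\nu+1},\ \nu\gamma,\ 1+\nu\xi\Big\}\Big)_+,&\xi<0,\\[3mm] \displaystyle\max\Big\{\frac{1+\beta-\xi}{q},\ \frac{\theta\beta}{q-1}\Big\},&\xi\ge0.\end{cases}$$

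**Remark 2.** The limit is continuous in $\xi$ and attains its maximum $(1+\beta)/q$ at $\xi=0$. No fixed $\nu$ approaches this value, so infinitely many linear phases accumulate as $\xi\uparrow0$. The limit does not involve $k_0$.

**Remark 3.** The first terms on the two sides of (6) differ by a factor $L^{2/q}$, which we have not removed. We also do not treat degrees of order $\log n$ or smaller.

## IV. Key results and global structure of the proofs

We first bound the KT distribution. We then derive upper and lower bounds on $\hat k$, estimate the quantization error, and prove the theorems. The intermediate results are proved in the Appendices.

### A. Uniform bounds for the KT distribution

Let $\mathbf{KT}_{k,r}(\mathbf A)$ be the part of the sum in (2) that comes from labelings with exactly $r$ nonempty classes. Put $B=\log\mathbb P(\mathbf A|Y)-H(Y)$, where $H(Y)$ is computed by treating each distinct trajectory as a class.

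**Proposition 1.** There is a constant $C_1$ such that w.h.p., for all $1\le r\le k\le n$,
$$\log\mathbf{KT}_k(\mathbf A)\ge B-CD\,W(k)-CTk^2L,\tag{7}$$
$$\log\mathbf{KT}_{k,r}(\mathbf A)\le B-cD\,W(r)+CrL-cTr^2\,\mathbf 1\{\rho\le\tfrac14,\ r\ge C_1L\}.\tag{8}$$

When switches are frequent, $W(k)$ is of order $nT$ for all relevant $k$, and bounds up to constant factors say little. We then compare with the one-class model.

**Proposition 2.** W.h.p., for all $1\le r\le k\le n$,
$$\log\frac{\mathbf{KT}_{k,r}(\mathbf A)}{\mathbf{KT}_1(\mathbf A)}\le CT\Big(\frac{DnL^2}{\mu}+\theta Dr+\rho r^2+\log 2r\Big)-cTr^2\,\mathbf 1\{\rho\le\tfrac14\}.\tag{9}$$

### B. Upper bounds on the estimator

With a light penalty, we must check that the estimator does not add many empty classes.

**Lemma 1.** Let the penalty be light and let $r_0\ge1$ be an integer. Suppose that, for some $k'\le n$, we have $\mathbf{KT}_{k,r}(\mathbf A)\le\mathbf{KT}_{k'}(\mathbf A)e^{-\operatorname{pen}(k')}/(2n)$ whenever $r_0<r\le k\le n$. Then $\hat k<12r_0$.

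**Corollary 1.** Let $F=\min_{k\ge1}\{DW(k)+Tk^qL\}$. W.h.p.,
$$D\,W(\hat k)+T\hat k^qL\le\begin{cases}CF&\text{for a penalty of degree }q>2,\\ CFL^2&\text{for a light penalty.}\end{cases}\tag{10}$$

### C. Lower bounds on the estimator

Inequality (10) also bounds $\hat k$ from below where $W$ decreases quickly. Where $W$ is flat, we show instead that every labeling can be improved.

**Lemma 2.** Let $k\le k'\le n$. Suppose that a map $z\mapsto z'$ from $[k]^n$ to $[k']^n$ is at most $n^k$-to-one, and that $\ell(z')-H(z')\ge\ell(z)-H(z)+\Delta$ for all $z$. If $\hat k=k$, then $\Delta\le CT(k')^qL$.

We use two such maps. The first splits each class according to the states at one time.

**Proposition 3.** There is $c_1\in(0,1)$ with the following property. Let $T_0\le T$ and $w\in[n^{-1/2},1]$ be deterministic, put $u=\min\{T_0,\lceil c_1w/\varepsilon\rceil\}$, and assume $Dwu/L\to\infty$. Then w.h.p.
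$$W^{T_0}(\hat k)\ge wnT_0\quad\Longrightarrow\quad \hat k^q\ge c\,\frac{Dnwu}{TL}.$$

The second places some nodes in classes of their own, which can follow their degrees over time.

**Proposition 4.** If $\mu/L\to\infty$ and the model is degree-unbalanced, then $\hat k^{q-1}\ge cD/L$ w.h.p.

### D. Quantization of Markov trajectories

**Lemma 3.** Let $X_1,\dots,X_m$ be independent words with a common law, let $k\le m/2$, and let $R>0$. Suppose that $\mathbb P(d(X_1,\mathcal C)<R)\le10^{-3}$ for every set $\mathcal C$ of at most $k$ words from the support. Then, with probability at least $1-(3/4)^m$, every codebook $\mathcal C$ of size at most $k$ satisfies $\sum_id(X_i,\mathcal C)\ge mR/8$.

**Lemma 4.** Fix $\nu\ge1$. Let $T_0\le T$ tend to infinity, with $\mu_0=\varepsilon T_0\le1$ and $n\mu_0^\nu\to\infty$. For any deterministic $k\le c\min\{T_0^\nu,n\mu_0^\nu\}$, w.h.p.
$$W^{T_0}(k)\ge c\,n\mu_0^\nu\,T_0\,k^{-1/\nu}.$$

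**Lemma 5.** Let $\mu/L\to\infty$, and let $(a_t,b_t)_{t\le T}$ be deterministic pairs of states. W.h.p., for all $i\ne j$, there are at least $cT$ times at which $(Y_i^t,Y_j^t)=(a_t,b_t)$. Consequently, w.h.p. $W(k)\ge cnT$ for all $k\le n/2$.

### E. Proofs of the theorems

*Proof of Theorem 1(a).* W.h.p. each of the $N_T$ trajectories is carried by at least $cn$ nodes, so $W(k)\ge cn$ for $k<N_T$. Since $W(N_T)=0$, we have $F\le CL$, and (10) gives $\hat k\ge N_T$.

Conversely, the data follow a multi-layer SBM with $N=N_T$ classes. For such data and $k>N$, Lemma 1 of [5] gives
$$\mathbb P(\hat k=k)\le Cn^{(TN(N+1)+N-1)/2}e^{\operatorname{pen}(N)-\operatorname{pen}(k)}.$$
Its proof is a change of measure and uses no identifiability assumption. For the penalty (3), the right side is at most $Cn^{-1-\epsilon_0}$. Summing over $k\le n$ finishes the proof. ∎

*Proof of Theorem 1(b).* Let $Q$ be the law of a trajectory. By the Perron–Frobenius theorem, $\Lambda$ is smooth and $\sum_yQ(y)^s=e^{T\Lambda(s)+O(1)}$ for each real $s$, the sum being over the support. Put $x=\min\{1,1+\beta-(q-1)\kappa\}$. Then (4) gives
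$$\kappa=\min_{0\le s\le1}\{sx+\tau\Lambda(s)\},\qquad q\kappa\le1+\beta+\kappa-x,\tag{11}$$
with equality in the second relation if $x<1$. Taking $s=1$ in (4) gives $\kappa\le(1+\beta)/q\le1$.

*Upper bound.* Let $s$ attain the minimum in (11). If $x=1$, use all observed trajectories as the codebook. Its error is zero, and its expected size is at most $\sum_y(nQ(y))^s=n^{\kappa+o(1)}$.

If $x<1$, use $\{y:Q(y)\ge n^{-x}\}$ together with one arbitrary word. This codebook has at most $1+n^{sx}\sum_yQ(y)^s=n^{\kappa+o(1)}$ words. Its complement has probability at most $n^{-(1-s)x}\sum_yQ(y)^s=n^{\kappa-x+o(1)}$.

In both cases Markov's inequality gives $F\le n^{q\kappa+o(1)}$ w.h.p. By (10), w.h.p.
$$\hat k\le n^{\kappa+o(1)},\qquad W(\hat k)\le n^{1+\kappa-x+o(1)}.\tag{12}$$

*Lower bound.* Put $x_s=-\tau\Lambda'(s)$ and $e_s=\tau\Lambda(s)+sx_s$. Under the law proportional to $Q^s$, Chernoff's bound gives $\log Q(y)=T\Lambda'(s)+o(T)$ w.h.p. Hence there is a set $\mathcal T_s$ of tilted probability $1-o(1)$ on which $Q(y)=n^{-x_s+o(1)}$ uniformly. It satisfies $Q(\mathcal T_s)=n^{e_s-x_s+o(1)}$.

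Fix $0<\kappa'<\kappa$ and let $k=\lfloor n^{\kappa'}\rfloor$. We show that $\hat k>k$ w.h.p.

Suppose first that $\kappa'<e_1$. For a small fixed $w>0$, a Hamming ball of radius $8wT$ has at most $n^{(e_1-\kappa')/2}$ words. Since $x_1=e_1$ and $Q(\mathcal T_1)\to1$, a union of $k$ such balls has probability $o(1)$, uniformly in the centers. Lemma 3 gives $W(k)\ge wnT$ w.h.p. If $\hat k\le k$, then Proposition 3 with $T_0=T$ and $u=1$ gives $\hat k\ge n^{(1+\beta)/q-o(1)}>k$, a contradiction.

Suppose now that $\kappa'\ge e_1$. Since $e_0=\tau\Lambda(0)\ge\kappa$, some $s\in(0,1)$ has $\kappa'<e_s<\kappa$. By (11),
$$0<\kappa-e_s\le s(x-x_s)<x-x_s .$$
In particular $x_s<1$, and w.h.p. $m=n^{1+e_s-x_s+o(1)}\ge2k$ trajectories lie in $\mathcal T_s$. Conditionally on $\mathcal T_s$, each word has probability $n^{-e_s+o(1)}=o(1/k)$. Lemma 3 with $R=1$ gives $W(k)\ge m/8$ w.h.p. As $e_s-x_s>\kappa-x$, the second bound in (12) excludes $\hat k\le k$. ∎

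*Proof of Theorem 2.* A node switches at least $\nu$ times with probability at most $\mu^\nu$. Put $J=\lceil1/\delta\rceil$. W.h.p. no node switches more than $J$ times, and only $\nu\le J$ matters in (5).

*Upper bound.* Start a codebook with the $k_0$ constant words. For each $\nu\le J$, enlarge it as follows.

- If $K_\nu=T^\nu$, add all words with $\nu$ switches. There are at most $Ck_*$ of them.
- If $K_\nu=n\mu^\nu$, add the observed words with $\nu$ switches. Their expected number is at most $k_*$.
- Otherwise, let $g=\lceil k_*^{1/\nu}\rceil$ and cut $[T]$ into at most $g$ intervals of length at most $\lceil T/g\rceil$. Add the words that are constant on each interval and switch at most $\nu$ times. There are at most $Ck_*$ of them.

In the third case, every word with $\nu$ switches is within distance $\nu T/g$ of the codebook. The expected error of such nodes is therefore at most $Cn\mu^\nu Tk_*^{-1/\nu}\le CTk_*^qL/D$. Hence $F/(Tk_*^qL)$ is bounded in probability. By (10), so are $\hat k/k_*$ and $DW(\hat k)/(Tk_*^qL)$.

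*Lower bound.* Passing to subsequences, we may assume that $k_*=K_\nu\to\infty$ for one fixed $\nu$. Then $T\to\infty$ and $n\mu^\nu\to\infty$. For small $\eta>0$, Lemma 4 gives w.h.p.
$$DW(\lfloor\eta k_*\rfloor)\ge c\,Dn\mu^\nu T(\eta k_*)^{-1/\nu}\ge c\,\eta^{-1/\nu}\,Tk_*^qL .$$
Since $W$ is nonincreasing, $\limsup_n\mathbb P(\hat k\le\eta k_*)$ tends to zero with $\eta$. ∎

*Proof of Theorem 3.* Sum the bounds (9) over $r$ and compare $\hat k$ with $k=1$. If $\hat k\ge2$, this gives
$$c\hat k^qL\le C\big(DnL^2/\mu+\theta D\hat k+\hat k^2\big).$$
The last term is absorbed by the left side, and the upper bound follows.

The lower bound is trivial if $\hat k>n/2$. Otherwise, Lemma 5 lets us apply Proposition 3 with $T_0=T$ and $w$ constant. Then $u/T\ge c/\mu$, which gives the first term. The second term comes from Proposition 4. ∎

*Proof of Theorem 4.* *Case $\xi<0$.* For $q>2$, use Theorem 2. For a light penalty, the same proof applies with the extra factor $L^2$ in (10) and with $\eta=L^{-3J}$. It determines $\hat k$ up to powers of $L$.

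*Case $\xi>0$.* For $q>2$, use Theorem 3. The proof of its lower bound also covers light penalties. For their upper bound, use (9) with $\rho\to0$. It shows that Lemma 1 applies with $k'=1$ and $r_0=\lceil C(L\sqrt{Dn/\mu}+\theta D+L)\rceil$.

*Case $\xi=0$.* The claimed limit is $(1+\beta)/q$. The upper bound follows from (10) and $F\le DnT+TL$.

For the lower bound, fix $0<\kappa'<(1+\beta)/q$ and an integer $\nu>\max\{4,4/\gamma\}$. Put $T_0=\min\{T,\lfloor1/\varepsilon\rfloor\}$ and $w=n^{-2/\nu}$. Both $\varepsilon T_0$ and $T_0/T$ are $n^{o(1)}$, so Lemma 4 gives $W^{T_0}(\lfloor n^{\kappa'}\rfloor)\ge wnT_0$ w.h.p. In Proposition 3 we have $wu\ge Tn^{-4/\nu-o(1)}\ge1$. Thus $\hat k\le n^{\kappa'}$ would imply $\hat k^q\ge n^{1+\beta-4/\nu-o(1)}$. This is a contradiction for $\nu$ large. ∎

**Remark 4 (Other criteria).** The proof of (7) uses a single labeling. Hence, for $q>2$, Corollary 1 and Theorem 2 hold for any score lying between $\max_z\log[\mathbf{KT}_k(z)\mathbf{KT}(\mathbf A|z)]$ and $\log\mathbf{KT}_k(\mathbf A)$. This includes the exact integrated classification likelihood [17]. It also includes the maximized variational bound [18], on which the computations of [5] are based.

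## V. An example

Take two states, $\Pi_{ab}=1/2$, $S^t_{11}=S^t_{22}=3/4$ and $S^t_{12}=1/4$. Let $\rho=1/\log n$ and $T=n$. The model is degree-balanced with $\beta=\gamma=1$, and each network shows two well-separated communities. Theorem 4 gives the following limits of $\log\hat k/\log n$ when $\mu=n^\xi$.

| $\xi$ | $-1$ | $-4/5$ | $-1/2$ | $-1/5$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|---|
| Penalty (3) | $0$ | $1/5$ | $3/8$ | $16/35$ | $2/3$ | $1/2$ | $1/3$ |
| No penalty | $0$ | $1/5$ | $1/2$ | $3/5$ | $1$ | $3/4$ | $1/2$ |

At $\xi=-1/2$, only about $\sqrt n$ nodes ever move, yet the estimator of [5] reports about $n^{3/8}$ communities. At $\xi=-1/5$, its order of magnitude is set by the nodes that switch twice.

## Appendix A. Proofs of the uniform bounds

### A.1 Standard facts

The Beta$(1/2,1/2)$ mixture probability of a string of $m\ge1$ bits lies between $\frac12m^{-1/2}$ and $m^{-1/2}$ times its maximum likelihood, by Stirling's formula. Together with the Dirichlet analogue (see [4] and the proof of [5, Proposition 1]), this gives, for $z\in[k]^n$ and $k\le n$,
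$$0\le\ell(z)-H(z)-\log[\mathbf{KT}_k(z)\mathbf{KT}(\mathbf A|z)]\le CTk^2L.\tag{13}$$

By Hoeffding's inequality, w.h.p. the empirical law of $(Y^t_i)_{i\le n}$ is $\alpha+o(1)$, uniformly in $t$. Whenever we condition on $Y$, we assume this. Assumption 1 then gives
$$\sum_{l\ne i,j}(p^t_{il}-p^t_{jl})^2\ge c\rho D\qquad\text{if }Y_i^t\ne Y_j^t.\tag{14}$$

Let $Y'$ be an array of states determined by $Y$, and suppose that it differs from $Y$ in $M$ positions of $[n]\times I$. At most $nM$ edge probabilities differ at times in $I$. Each contributes a factor at most $1+\rho/\sigma^2$ to the conditional expectation of $\mathbb P(\mathbf A^I|Y)/\mathbb P(\mathbf A^I|Y')$. So, with conditional probability at least $1-e^{-x}$,
$$\log\mathbb P(\mathbf A^I|Y')\ge\log\mathbb P(\mathbf A^I|Y)-CDM-x.\tag{15}$$

Finally, $\Pi_\varepsilon^g=\mathbb E\,\Pi^N$ with $N$ binomial$(g,\varepsilon)$, and the powers of $\Pi$ converge geometrically. Hence
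$$|\Pi_\varepsilon^g(a,b)/\alpha_b-1|\le Ce^{-c\varepsilon g}.\tag{16}$$

### A.2 Proof of Proposition 1

We condition on $Y$.

*Proof of (7).* Take an optimal codebook of size at most $k$. Let $Y'_i$ be the codeword nearest to $Y_i$, with a fixed rule for ties, and let $z_i$ be its index. Then $\ell(z)\ge\log\mathbb P(\mathbf A|Y')$. Since $z_i$ is a function of $Y_i$, we have $H(z)\le H(Y)$. Now use (13), and (15) with $x=2L$ for each $k$.

*Proof of (8).* We construct an event that is likely under the true law and unlikely under the mixture.

*Step 1: a test for each pair of nodes.* For distinct $i,j,l$, let $f$ be the true joint law of $(A^t_{il},A^t_{jl})$, and put
$$e^t_{ij,l}=\frac{2f(A^t_{il},A^t_{jl})}{f(A^t_{il},A^t_{jl})+f(A^t_{jl},A^t_{il})},\qquad E_{ij}=\prod_{t}\prod_{l\ne i,j}e^t_{ij,l}.$$
Each factor is the likelihood ratio of a permutation test [19]. It has mean one under any law that makes its two entries exchangeable.

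Let $v=f(1,0)+f(0,1)\le2\rho$ and $\zeta=(p^t_{il}-p^t_{jl})/v$. Under the true law,
$$\mathbb E\,(e^t_{ij,l})^{-1/2}=1-v\Big(1-\frac{\sqrt{1+\zeta}+\sqrt{1-\zeta}}2\Big)\le1-\frac{v\zeta^2}8\le1-\frac{(p^t_{il}-p^t_{jl})^2}{16\rho}.$$
By independence and (14), $\mathbb E\,E_{ij}^{-1/2}\le e^{-c_0D\,d(Y_i,Y_j)}$ for a constant $c_0>0$. Moreover $E_{ij}=1$ if $Y_i=Y_j$. By Markov's inequality, the event
$$G=\{E_{ij}\ge e^{c_0D\,d(Y_i,Y_j)}\text{ for all }i\ne j\}$$
has probability at least $1-n^2e^{-c_0D/2}=1-o(1)$.

*Step 2: combining the tests.* Fix $z$ and arbitrary connectivity matrices. Let $M$ be an ordered list of disjoint pairs of nodes, each pair lying within a class. Write $\prod_{\{i,j\}\in M}E_{ij}=U_1U_2$, where $U_2$ collects the factors $e^t_{ij,l}$ for which $l$ belongs to a pair earlier than $\{i,j\}$.

Two distinct factors $e^t_{ij,l}$ and $e^t_{i'j',l'}$ can share an entry of $\mathbf A$ only if $l\in\{i',j'\}$ and $l'\in\{i,j\}$. In that case exactly one of them is in $U_2$. Under the multi-layer law given $z$, each of $U_1$ and $U_2$ is therefore a product of independent factors of mean one. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{U_1U_2}\le1$. Integrating over the connectivity matrices,
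$$\mathbf{KT}(G|z)\le\exp\Big(-\frac{c_0D}2\sum_{\{i,j\}\in M}d(Y_i,Y_j)\Big).$$

The pairs within a class of size $m$ can be partitioned into at most $m$ matchings. One of these has total distance at least
$$\frac1m\sum_{i<j}d(Y_i,Y_j)\ge\frac12\min_j\sum_id(Y_i,Y_j),$$
where the indices range over the class. Choose such a matching in each class, and put $\lambda=c_0D/16$. We obtain a map $\phi$ from the nonempty classes to $\{Y_1,\dots,Y_n\}$ such that
$$\mathbf{KT}(G|z)\le\exp\Big(-4\lambda\sum_id(Y_i,\phi(z_i))\Big).\tag{17}$$

*Step 3: the cost of many classes.* Suppose that $\rho\le1/4$. Let $G'$ be the event that every set of $r\ge C_1L$ nodes spans at most $\frac38T\binom r2$ edges in total. For $C_1$ large, Hoeffding's inequality and a union bound show that $G'$ holds w.h.p.

Under $\mathbf{KT}(\cdot|z)$, the entries between representatives of $r$ distinct classes are independent fair bits. Hence $\mathbf{KT}(G'|z)\le\omega_r^2$, where $\omega_r=\exp(-T\binom r2/64)$ for $r\ge C_1L$ and $\omega_r=1$ otherwise. If $\rho>1/4$, let $G'$ be the sure event and put $\omega_r=1$.

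*Step 4: summing over labelings.* Bound $\mathbf{KT}(G\cap G'|z)$ by the geometric mean of (17) and $\omega_r^2$. There are at most $n^{2r}$ choices for the set $\mathcal R$ of nonempty classes and for $\phi$. For each choice and each $\pi$, the sum over $z\in\mathcal R^n$ factorizes:
$$\sum_z\prod_i\pi_{z_i}e^{-2\lambda d(Y_i,\phi(z_i))}=\prod_i\sum_{a\in\mathcal R}\pi_ae^{-2\lambda d(Y_i,\phi(a))}\le e^{-\lambda W(r)}\prod_i\big(\pi(\phi^{-1}(Y_i))+e^{-\lambda}\big).$$
Since $e^{-\lambda}\le n^{-2}$, the weights $\pi(\phi^{-1}(y))+e^{-\lambda}$ sum to at most $1+1/n$ over the distinct observed trajectories $y$. By Gibbs' inequality, the last product is at most $(1+1/n)^ne^{-H(Y)}$. Integrating over $\pi$,
$$\mathbf{KT}_{k,r}(G\cap G')\le e\,n^{2r}\omega_r\,e^{-H(Y)-\lambda W(r)}.$$

The left side is the true conditional expectation of $\mathbf 1_{G\cap G'}\mathbf{KT}_{k,r}(\mathbf A)/\mathbb P(\mathbf A|Y)$. Markov's inequality with a factor $n^3$, and a union bound over $(k,r)$, give (8). ∎

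### A.3 Proof of Proposition 2

Let $\bar{\mathbb P}$ be the law with independent edges of probability $\bar p^t=\rho\,\alpha^\top S^t\alpha$ in layer $t$. By the one-block bound in A.1,
$$\log\mathbf{KT}_1(\mathbf A)\ge\log\bar{\mathbb P}(\mathbf A)-T(L+\log2).\tag{18}$$

*Step 1: the edges.* Condition on $Y$ and fix $z$ with $r$ nonempty classes. Consider a block with $m\ge1$ entries and average true probability $\tilde p$. Let $R$ be its factor in $\mathbf{KT}(\mathbf A|z)/\bar{\mathbb P}(\mathbf A)$. As a function of the edge count, $R$ is a mixture of exponentials. It is thus log-convex, and $R^{1/4}$ is convex.

The expectation of a convex function of a sum of independent Bernoulli variables does not decrease when their parameters are replaced by their average [20, Theorem 3]. Make this replacement, and write $R$ as the product of two likelihood ratios through the law Bernoulli$(\tilde p)^{\otimes m}$. The Cauchy–Schwarz and Jensen inequalities give
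$$\mathbb E R^{1/4}\le a^{1/2}\exp\Big(\frac{m(\tilde p-\bar p^t)^2}{4\bar p^t(1-\bar p^t)}\Big),$$
where $a\le1$ is the Hellinger affinity between the Beta mixture and Bernoulli$(\tilde p)^{\otimes m}$.

We use two bounds on $a$. If $\rho\le1/4$, then restricting to one coordinate gives $a\le0.97$. In general, the logarithm $X$ of the ratio of the maximum likelihood to the likelihood at $\tilde p$ satisfies $\mathbb P(X>x)\le2e^{-x}$, by Chernoff's bound. Hence $a\le m^{-1/4}\mathbb Ee^{X/2}\le3m^{-1/4}$.

Each layer has at least $\binom r2$ nonempty blocks, and one block with $m\ge n^2/(4r^2)$. The product of $a^2$ over a layer is therefore at most $C(r/n)\exp(-cr^2\mathbf 1\{\rho\le1/4\})$. Apply Markov's inequality and a union bound over the at most $n^n$ partitions. W.h.p., for all $z$,
$$\log\frac{\mathbf{KT}(\mathbf A|z)}{\bar{\mathbb P}(\mathbf A)}\le C\Gamma(z)+8nL-TL+CT\log2r-cTr^2\mathbf 1\{\rho\le\tfrac14\},\tag{19}$$
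where $\Gamma(z)=\rho^{-1}\sum_{\rm blocks}m(\tilde p-\bar p^t)^2$.

*Step 2: the trajectories.* Let $\alpha+v_a^t$ be the empirical law of the states in class $a$ at time $t$. Put $\chi_t=\sum_an_a\|v^t_a\|_2^2\le2n$. For a block with $a\ne b$,
$$(\tilde p-\bar p^t)/\rho=(v_a^t+v_b^t)^\top S^t\alpha+(v_a^t)^\top S^tv_b^t.$$
For $a=b$, the same formula holds with an error at most $1/(n_a-1)$. The linear term vanishes if $\theta=0$, because the entries of $v_a^t$ sum to zero. Hence
$$\Gamma(z)\le C\sum_t(\theta D\chi_t+\rho\chi_t^2+\rho r).$$

By Hoeffding's inequality, some constant $c_2\in(0,1/2]$ satisfies $\mathbb E\exp(c_2n_a\|v_a^t\|_2^2)\le e$. Thus $X_t=(c_2\chi_t-r)_+$ satisfies $X_t\le n$ and $\mathbb P(X_t>x)\le e^{-x}$. It follows that
$$\mathbb Ee^{X_t/2}\le2,\qquad \mathbb Ee^{X_t^2/(2n)}\le1+\frac{\mathbb E[X_t^2e^{X_t/2}]}{2n}\le1+\frac Cn .$$

Choose $g=\lceil CL/\varepsilon\rceil$ so that the right side of (16) is at most $1/(nT)$. Along a residue class of times modulo $g$, the joint law of all the states is at most $e$ times the product law. If the residue class contains $m$ times, then with probability at least $1-2e\,n^{-2n}$ we have
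$$\sum X_t/2\le m+2nL,\qquad \sum X_t^2/(2n)\le Cm/n+2nL.$$
Take a union bound over partitions and residue classes, and then sum over the residue classes. W.h.p., for all $z$,
$$\sum_t\chi_t\le C(Tr+gnL),\qquad\sum_t\chi_t^2\le C(Tr^2+gn^2L).$$
So $\Gamma(z)\le CT(\theta Dr+\rho r^2+DnL^2/\mu)$. Insert this in (19), use (18), and average over $z$. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 1

A partition into $r$ classes has $\mathbf{KT}_k$-probability $k(k-1)\cdots(k-r+1)\prod_{i=0}^{n-1}(i+k/2)^{-1}$, times a factor that does not depend on $k$. Let $r\le r_0$ and $12r_0\le k\le n$. The ratio of its probabilities under $k$ and under $r_0$ is at most
$$\binom k{r_0}\prod_{i=0}^{n-1}\Big(1-\frac{(k-r_0)/2}{i+k/2}\Big)\le\Big(\frac{ek}{r_0}\Big)^{r_0}3^{-(k-r_0)/2}\le\frac14,$$
since $\sum_{i<n}(i+k/2)^{-1}\ge\log3$. Consequently
$$\mathbf{KT}_k(\mathbf A)e^{-\operatorname{pen}(k)}\le\tfrac14\mathbf{KT}_{r_0}(\mathbf A)e^{-\operatorname{pen}(r_0)}+\tfrac12\mathbf{KT}_{k'}(\mathbf A)e^{-\operatorname{pen}(k')},$$
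and $k$ is not a maximizer. ∎

### B.2 Proof of Corollary 1

Since $W(n)=0$, the minimum $F\ge TL$ is attained at some $k'\le n$. By (7), the criterion at $k'$ is at least $B-CF$. Summing the bounds (8) over $r$ gives
$$cD\,W(\hat k)+\operatorname{pen}(\hat k)\le CF+C\hat kL.$$
If $q>2$, then either $\hat k$ is bounded or the last term is at most $\operatorname{pen}(\hat k)/2$. In both cases (10) follows.

If the penalty is light, (8) shows that Lemma 1 applies with $r_0=\lceil C(\sqrt{F/T}+L)\rceil$. Hence $T\hat k^2L\le CFL^2$, and the display gives the same bound for $DW(\hat k)$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 2

By (13),
$$\mathbf{KT}_{k'}(\mathbf A)\ge n^{-k}e^{\Delta-CT(k')^2L}\sum_{z\in[k]^n}e^{\ell(z)-H(z)}\ge n^{-k}e^{\Delta-CT(k')^2L}\,\mathbf{KT}_k(\mathbf A).$$
If $\hat k=k$, then $\mathbf{KT}_{k'}(\mathbf A)\le e^{\operatorname{pen}(k')}\mathbf{KT}_k(\mathbf A)$, and the claim follows. ∎

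### C.2 Proof of Proposition 3

Cut $[T_0]$ into at most $2T_0/u$ intervals of length at most $u$. We first show that w.h.p., for all these intervals $I$, all $k\le n$ and all $z\in[k]^n$,
$$\ell^I(z)\le\log\mathbb P(\mathbf A^I|Y)-cD\,W_I(z)+C(n+uk^2)L.\tag{20}$$

Condition on $Y$, fix $z$ and connectivity matrices $P$, and put $v_i=\sum_{l\ne i}\big(\sqrt{p^t_{il}}-\sqrt{P^t_{z_iz_l}}\big)^2$. If $z_i=z_j$ and $Y_i^t\ne Y_j^t$, then (14) gives $v_i+v_j\ge cD$. A class of size $m$ with $m'$ nodes outside its most frequent state contains at least $mm'/2$ such pairs. Summing over these pairs gives $\sum_iv_i\ge cDW_t(z)$.

The Hellinger affinity between the two laws of $\mathbf A^I$ is thus at most $e^{-cDW_I(z)}$. For given $z$, the maximum likelihood estimate of $(P^t)_{t\in I}$ takes at most $n^{2uk^2}$ values. Markov's inequality for the square root of the likelihood ratio, with a union bound, proves (20).

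A node switches within $I$ with probability at most $\varepsilon(u-1)\le c_1w$. Since $wn\ge\sqrt n$, w.h.p. at most $2c_1wn$ nodes do so, for every $I$. Let $t_I$ be the first time of $I$, and put $z'_i=(z_i,Y_i^{t_I})$. Apply (15) to the states frozen at $t_I$. W.h.p., for all $I$ and $z$,
$$\ell^I(z')\ge\log\mathbb P(\mathbf A^I|Y)-Cc_1Dwnu-CL.$$
Moreover $\ell^t(z')\ge\ell^t(z)$ for every $t$, and $H(z')\le H(z)+n\log k_0$.

Now let $k=\hat k$ satisfy $W^{T_0}(k)\ge wnT_0$. We may assume $k_0k\le n$, since the conclusion is otherwise trivial. For each $z$, choose an interval with $W_I(z)\ge wnu/2$. The resulting map $z\mapsto z'$ is injective. If $c_1$ is small enough, Lemma 2 applies with $k'=k_0k$ and
$$\Delta=cDwnu-C(n+uk^2)L.$$
Since $nL=o(Dwnu)$ and $u\le T$, we obtain $Dwnu\le CTk^qL$. ∎

### C.3 Proof of Proposition 4

Let $\deg_i^t$ be the degree of node $i$ in layer $t$. By Chernoff's bound, w.h.p. $\deg_i^t=D\big((S^t\alpha)_{Y_i^t}+o(1)\big)$ uniformly in $i$ and $t$. Apply Lemma 5 to pairs of states whose entries in $S^t\alpha$ differ by at least $\sigma$. W.h.p.,
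$$\sum_t\Big(\sqrt{\deg_i^t}-\sqrt{\deg_j^t}\Big)^2\ge cDT\qquad\text{for all }i\ne j.\tag{21}$$

We may assume $k=\hat k\le n/2$. Fix $z\in[k]^n$, and let $\hat P^t_{il}$ be the edge density of the block containing $\{i,l\}$ in layer $t$. The fitted degree $f_i^t=\sum_{l\ne i}\hat P^t_{il}$ depends on $i$ only through $z_i$. Put $R_i=\sum_t\big(\sqrt{\deg_i^t}-\sqrt{f_i^t}\big)^2$. By (21), all but at most one node of each class have $R_i\ge cDT$.

Choose a set $U$ of $k$ such nodes, and give each of them a new label of its own. This defines $z'\in[2k]^n$, and the map $z\mapsto z'$ is at most $k^k$-to-one. Also $H(z')\le H(z)+k(L+1)$.

Let $\tilde P^t_{il}$ be the block densities under $z'$, and let $\mathrm{kl}$ be the Bernoulli divergence. Since $z'$ refines $z$,
$$\ell(z')-\ell(z)=\sum_t\sum_{i<l}\mathrm{kl}(\tilde P^t_{il},\hat P^t_{il})\ge\frac12\sum_{i\in U}\sum_t\sum_{l\ne i}\Big(\sqrt{\tilde P^t_{il}}-\sqrt{\hat P^t_{il}}\Big)^2\ge\frac12\sum_{i\in U}R_i .$$
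The last step is the reverse triangle inequality, together with $\sum_{l\ne i}\tilde P^t_{il}=\deg_i^t$ for $i\in U$. Lemma 2 applies with $\Delta=cDTk$ and gives $Dk\le Ck^qL$. ∎

## Appendix D. Proofs of the quantization lemmas

### D.1 Proof of Lemma 3

Replacing each codeword by its nearest sample point at most doubles every distance $d(X_i,\mathcal C)$. It therefore suffices to prove the bound $mR/4$ for codebooks made of sample points.

Fix $k$ indices and condition on their words. The probability that at least $m/4$ of the other points lie at distance less than $R$ from these words is at most $2^m10^{-3m/4}$. There are at most $2^m$ index sets, and $4\cdot10^{-3/4}<3/4$. Outside these events, at least $m-k-m/4\ge m/4$ points lie at distance at least $R$. ∎

### D.2 Proof of Lemma 4

By irreducibility, there are states $a_0,\dots,a_\nu$ with $a_{l-1}\ne a_l$ and $\Pi_{a_{l-1}a_l}>0$ for each $l$. Take $\nu$ consecutive windows of $g=\lfloor(T_0-1)/\nu\rfloor$ transitions. Let $\mathcal T$ be the set of the $g^\nu$ words of length $T_0$ that pass through $a_0,\dots,a_\nu$, with the $l$-th switch in the $l$-th window and no other switch.

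Since $\varepsilon T_0\le1$, each of these words has probability between $c\varepsilon^\nu$ and $\varepsilon^\nu$. So w.h.p. at least $cn\mu_0^\nu$ nodes have their first $T_0$ states in $\mathcal T$. Conditionally on $\mathcal T$, each word has probability at most $Cg^{-\nu}$.

On $\mathcal T$, the Hamming distance equals the $\ell_1$ distance between the vectors of switching times. Thus $k$ balls of radius $R\ge1$ centered in $\mathcal T$ have conditional probability at most $Ck(3R/g)^\nu$. Take $R=c'gk^{-1/\nu}$, with $c'$ small enough that this is at most $10^{-3}$. The assumption on $k$ ensures that $R\ge1$ and that $k$ is at most half the number of these nodes. Lemma 3 gives the result. ∎

### D.3 Proof of Lemma 5

By (16), there is $g=\lceil C/\varepsilon\rceil$ with $\Pi_\varepsilon^g(a,b)\ge\alpha_b/2$ for all $a,b$. Fix $i\neq j$ and a residue class of times modulo $g$. At each of its times, the event $(Y_i^t,Y_j^t)=(a_t,b_t)$ has probability at least $(\min_a\alpha_a)^2/4$, conditionally on the states at its earlier times.

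Each residue class has at least $c\mu$ elements, and $\mu/L\to\infty$. Chernoff's bound and a union bound over pairs and residue classes give the first claim.

Taking $a_t\ne b_t$ shows that w.h.p. all pairwise distances are at least $cT$. A codeword is then at distance less than $cT/2$ from at most one trajectory. Hence $W(k)\ge(n-k)cT/2$. ∎
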